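# Minimax Nash Regret at Every Noise Level for Matrix Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who repeatedly faces an unknown zero-sum game must learn the payoffs while an informed opponent exploits its mistakes. We study $m\times m$ games in which the player sees both actions and one noisy payoff per round. Lin (2025) bounds the worst-case Nash regret of randomised optimism by $O(m\sqrt{T\log T})$, and adversarial bandit algorithms achieve $O(\sqrt{mT})$. The latter rate is optimal for noise of constant variance, but it does not improve when the noise is smaller.

We determine the minimax Nash regret at every noise level, up to absolute constants. For all $m\ge2$, all $T\ge m^2$ and noise of variance at most $\sigma^2\le1$, it is
$$
\Theta\Big(\sigma\sqrt{mT}+\min\big\{m^{3/2}\sqrt{\log(eT/m^2)},\ m^2\big\}\Big).
$$

The upper bound needs no tail assumption on the noise. Its main ingredient is an algorithm that updates a mixed strategy jointly with a target for the value of the game. The lower bound shows that the second term, including its logarithm, is unavoidable even when payoffs are observed exactly.

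## 1 Introduction

### 1.1 Two-Player Zero-Sum Games

A zero-sum game is described by a matrix $A\in[0,1]^{m\times n}$ with columns $A_1,\dots,A_n$. If the row player chooses $i$ and the column player chooses $j$, the row player earns $A_{ij}$. A row player who knows $A$ can secure the value
$$
V_A^*=\max_{x\in\Delta_m}\min_{j\in[n]}\langle A_j,x\rangle
$$
in every round. A player who has to learn $A$ may earn less. Its expected shortfall over $T$ rounds is the Nash regret (O'Donoghue et al., 2021).

The main theorem of Lin (2025) concerns square games with 1-sub-Gaussian noise and $T\ge2m^2$. It bounds the worst-case Nash regret of the co-evolutionary algorithm COEBL by $2\sqrt{2cTm^2\log(2T^2m^2)}$, for mutation rates $c\ge8$. We replace this bound by the best possible one, under a weaker assumption on the noise.

### 1.2 Noise and Exploration

The learner is uncertain for two reasons: observed payoffs are noisy, and unplayed entries are not observed at all. The two standard approaches deal with this differently.

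Optimistic algorithms estimate every entry. With confidence widths scaled to $\sigma^2$-sub-Gaussian noise, the usual analysis gives $O(\sigma m\sqrt{T\log T}+m^2)$ for square games. This improves as $\sigma$ decreases, but it pays for $m^2$ separate estimates.

Adversarial bandit algorithms compare only the $m$ rows, and give $O(\sqrt{mT})$. They treat the opponent's changing actions as further noise, so their regret has this order even when $\sigma=0$ (Proposition 2).

We show that a learner can pay only for the true noise and only for $m$ rows. We also find the exact order of the remaining cost.

### 1.3 Contributions

Our main result, Theorem 2, is the minimax rate stated in the abstract. It covers every horizon allowed by Lin's theorem. The rate is never worse than either bound in Section 1.2, and it can be smaller than both by a factor of order $\sqrt m$. For example, take $\sigma=m^{-1/2}$ and $T=m^4$. Lin's bound has order $m^3\sqrt{\log m}$, the better bound in Section 1.2 has order $m^{5/2}$, and the minimax regret is $\Theta(m^2)$.

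The upper bound rests on Value-Tracking Bandit Learning (VTBL, Theorem 1). Its leading term $\sigma\sqrt{mT}$ contains no logarithm and does not depend on the number of columns. Only a variance bound is assumed, so the result includes the sub-exponential noise that Lin (2025) lists as future work.

The lower bound (Theorem 3) holds in noiseless games. It shows that the cost of discovering the matrix grows from $m^{3/2}$ at $T=m^2$ to $m^2$ at horizons exponential in $m$.

### 1.4 Related Works

#### 1.4.1 Regret Analysis in Matrix Games

O'Donoghue et al. (2021) proved $\tilde O(\sqrt{mnT})$ Nash regret for UCB and K-learning. Lin (2025) obtained the same order with randomised optimism. Nash regret is at most external regret, so Exp3 (Auer et al., 2002) also applies. For bounded rewards, INF and Tsallis-INF give $O(\sqrt{mT})$ (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). We know of no earlier worst-case bound that improves on the two in Section 1.2.

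Another line of work fixes the game and lets $T$ grow. Maiti et al. (2025) obtained polylogarithmic Nash regret for $2\times2$ games with bandit feedback. Ito et al. (2026) obtained logarithmic regret against the pure maximin value. Zhang (2026a) proved a bound $C(A)\log^2(eT)$ for every matrix. The constants in these bounds depend on the game, so they do not determine the worst-case rate. We share with Maiti et al. and Zhang the idea of reacting to the opponent's actions in order to offset estimation errors. Hait et al. (2026) and Zhang (2026b) use the same feedback to study convergence in self-play.

#### 1.4.2 Techniques from Online Learning and Query Complexity

VTBL combines several known tools:

- Tsallis regularisation, as in INF, and the log-barrier (Foster et al., 2016; Wei and Luo, 2018).
- Importance weighting of the residual from a prediction (Hazan and Kale, 2011; Wei and Luo, 2018).
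- Medians of means (Bubeck et al., 2013), and clipping compensated by a bonus (Zhao et al., 2025).
- The online Newton step (Hazan et al., 2007) with a quadratic surrogate (van Erven and Koolen, 2016). Sakaue et al. (2025) similarly use a nonnegative gap to absorb its second-order term.

The additional step here is to apply the Newton update to the strategy and the value together, and only to the estimated part of the payoff. Our auxiliary algorithm for exponentially long horizons uses optimistic values for rarely seen entries and a logarithmic barrier on column slacks. Both devices appear in Zhang (2026a).

The lower bound uses a direct product argument of the kind developed for decision trees (Nisan et al., 1999; Shaltiel, 2003). It avoids a union bound by working with an event of exponentially small probability, in the spirit of Spencer (1985).

## 2 Preliminaries

### 2.1 Notations

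We write $[m]=\{1,\dots,m\}$, $y_+=\max\{y,0\}$ and $\|z\|_M^2=z^\top Mz$. The probability simplex in $\mathbb R^m$ is $\Delta_m$, and its uniform element is $\mathbf 1/m$. Logarithms are natural, and $O,\Omega,\Theta$ hide only absolute constants. Throughout, $T\ge mn$ and
$$
\Lambda=\log\frac{eT}{mn}\ge1 .
$$
For a continuous function $B:(0,\infty)\to(0,\infty)$, define
$$
d_B(p',p)=\int_p^{p'}(p'-s)\frac{B(s)}{s^2}\,ds,\qquad D_B(x',x)=\sum_{i=1}^m d_B(x_i',x_i).
$$
Thus $d_B$ is the Bregman divergence of a function with second derivative $B(s)/s^2$. A constant $B$ gives the log-barrier, and $B(s)\propto\sqrt s$ gives the Tsallis regulariser.

### 2.2 Matrix Games and Nash Regret

In round $t$, the learner chooses $x_t\in\Delta_m$ using its past observations and possibly a random seed. The opponent knows $A$, the history and $x_t$, and chooses a column $j_t$, possibly at random. A row $i_t\sim x_t$ is then drawn. The learner observes $i_t$, $j_t$ and $r_t=A_{i_tj_t}+\eta_t$.

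Let $\mathcal F_t$ contain everything up to and including the choice of $j_t$, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $n^t_{ij}$ be the number of visits to $(i,j)$ before round $t$.

**Definition 1 (Nash regret).** The Nash regret of a learner against a given matrix, opponent and noise process is
$$
\mathcal R_T=\mathbb E\sum_{t=1}^T(V_A^*-r_t).
$$

## 3 Value-Tracking Bandit Learning

### 3.1 Learning in Games and VTBL

The learner is given $T$ and a bound $\sigma\in[0,1]$ on the standard deviation of the noise. It estimates each entry as follows. If $n^t_{ij}<5$, it sets $\bar A^t_{ij}=0$. Otherwise it forms five consecutive blocks of $\lfloor n^t_{ij}/5\rfloor$ observations of that entry, starting from the first. Then $\bar A^t_{ij}$ is the median of the five block means, projected onto $[0,1]$.

The parameters are
$$
Q=\max\{mn,\ \sigma^2\sqrt{mnT}\},\qquad \tau=\frac{Q}{mT},\qquad \beta=8\max\Big\{1,\sqrt{\frac{Q}{m\Lambda}}\Big\},
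$$
$$
B_0(p)=\beta\min\{1,\sqrt{p/\tau}\},\qquad B(p)=8\sigma\sqrt{Tp}+B_0(p).
$$
Note that $mn\le Q\le T$, so $\tau\le1/m$.

**Algorithm 1: VTBL.** Initialise $x_1=\mathbf 1/m$, $v_1=0$ and $M_0=\beta mI_{m+1}$. Write $z_t=(x_t,v_t)$. For $t=1,\dots,T$:

1. Play $i_t\sim x_t$ and observe $j_t$ and $r_t$.
2. Set
$$
g_t=(\bar A^t_{j_t},-1),\quad s_t=\langle g_t,z_t\rangle,\quad w_t=1-\frac{3s_t}{\beta},\quad M_t=M_{t-1}+\frac{g_tg_t^\top}{\beta}.
$$
3. For each row $i$, let $u_{t,i}=1$ if $n^t_{ij_t}<5$, and $u_{t,i}=\min\{1,\tau/x_{t,i}\}$ otherwise. Set
$$
\omega_{t,i}=\frac{\sigma^2}{B(x_{t,i})}+\frac{u_{t,i}}{B_0(x_{t,i})},
$$
$$
c_{t,i}=\frac{\mathbb 1\{i_t=i\}}{x_{t,i}}\min\Big\{w_t(r_t-\bar A^t_{ij_t}),\frac{B(x_{t,i})}4\Big\}+4\omega_{t,i}.
$$
4. With $G_t=w_tg_t+(c_t,1)$, update
$$
z_{t+1}=\arg\max_{z=(x,v)\in\Delta_m\times[0,1]}\Big\{\langle G_t,z\rangle-D_B(x,x_t)-\tfrac12\|z-z_t\|_{M_t}^2\Big\}.
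$$

Each round solves one convex program in $m+1$ variables. The derivative of $d_B(\cdot,p)$ tends to $-\infty$ at zero, so every $x_{t,i}$ is positive.

The variable $v_t$ is a target payoff, and $s_t$ is the estimated surplus over that target. The weight $w_t$ emphasises rounds with a deficit. The vector $c_t$ corrects the estimated column and adds an optimistic bonus. The first term of $B$ controls the noise, while $B_0$ controls the errors in $\bar A^t$.

### 3.2 Regret Analysis of VTBL

We make the following assumption. Full proofs are in the appendix.

> **(V):** $A\in[0,1]^{m\times n}$, and for every $t$ we have $\mathbb E[\eta_t\mid\mathcal F_t,i_t]=0$ and $\mathbb E[\eta_t^2\mid\mathcal F_t,i_t]\le\sigma^2\le1$.

The assumptions of Lin (2025) imply (V), with $\sigma^2$ equal to the variance of the noise. Let $\mathcal R^*(m,n,\sigma,T)$ be the infimum over learners of the supremum of $\mathcal R_T$ over all matrices, opponents and noise processes satisfying (V).

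The first lemma says that the fourth powers of the estimation errors have a sum that is bounded independently of $T$.

**Lemma 1.** Assume (V), and let $\varepsilon^t_{ij}=(A_{ij}-\bar A^t_{ij})\mathbb 1\{n^t_{ij}\ge5\}$. For every entry $(i,j)$,
$$
\mathbb E\sum_{t=1}^T\mathbb 1\{i_t=i,\ j_t=j\}\,(\varepsilon^t_{ij})^4\le121\sigma^4 .
$$

**Theorem 1.** Assume (V) and $T\ge mn$. Against every opponent, VTBL satisfies
$$
\mathcal R_T\le160\big(\sigma\sqrt{mT}+m\sqrt{n\Lambda}+m\Lambda\big).
$$

*Sketch of Proof.* We compare $z_t$ with $(x^*,V_A^*)$, where $x^*$ is a maximin strategy. The Newton update costs $O(\beta m\Lambda)$ plus a quadratic term. Apart from estimation errors, the quadratic term is cancelled by two gains. One is proportional to $s_t^2$ and comes from $w_t$. The other is the slack $\langle A_{j_t},x^*\rangle-V_A^*\ge0$. The noise costs $O(\sigma\sqrt{mT})$. By Lemma 1, the estimation errors and bonuses cost a further $O(Q/\beta)$. ∎

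The term $m\Lambda$ matters for square games only when the horizon is exponential in $m$ and the noise is very small. Algorithm 2 in Appendix A.2 covers that case.

**Proposition 1.** Assume (V), $2\le n=m\le\log T$ and $\sigma^2\le(\log T)^3/T$. Against every opponent, Algorithm 2 satisfies $\mathcal R_T=O(\sigma\sqrt{mT}+m^2)$.

**Theorem 2 (Main Result).** For all $m\ge2$, $T\ge m^2$ and $\sigma\in[0,1]$,
$$
\mathcal R^*(m,m,\sigma,T)=\Theta\Big(\sigma\sqrt{mT}+\min\big\{m^{3/2}\sqrt{\log(eT/m^2)},\ m^2\big\}\Big).
$$
For rectangular games with $m\ge2$ and $\Lambda\le n\le m$, the rate is $\Theta(\sigma\sqrt{mT}+m\sqrt{n\Lambda})$. Both lower bounds hold with independent $\mathcal N(0,\sigma^2)$ noise.

Since $\Lambda\le T/(mn)$, these rates are always $O(\sqrt{mT})$. Theorem 2 therefore improves Lin's bound by a factor of order at least $\sqrt{m\log T}$. It improves on $\sqrt{mT}$ by an unbounded factor whenever $\sigma\to0$ and $T/m^2\to\infty$. It also shows that no such improvement is possible if $\sigma$ stays bounded away from zero or $T/m^2$ stays bounded.

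## 4 Lower Bounds

### 4.1 Noiseless Games

The term $\sigma\sqrt{mT}$ is the classical lower bound for an $m$-armed bandit. The other term needs a new construction.

**Theorem 3.** Let $m\ge2$, $n\le m$ and $T\ge mn$. Then
$$
\mathcal R^*(m,n,0,T)=\Omega\big(m\sqrt{n\min\{n,\Lambda\}}\big).
$$

*Sketch of Proof.* We divide the rows into $k$ groups and the play into $L$ phases. In each phase, every group hides one key row. Penalty columns force the learner to spread its probability across the groups. Search columns have random signs, which imitate noise and conceal a key until it has been sampled about $k$ times. Finding a constant fraction of the keys then takes about $mk$ samples, each costing about $k^{-1/2}$.

Each phase uses $O(k)$ columns. It involves a quarter of the probability mass of the previous phase and lasts four times as long, so every phase costs about $m\sqrt k$. We take $L$ of order $\min\{n,\Lambda\}$ and $k$ of order $n/L$. ∎

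### 4.2 Learners That Ignore the Opponent's Actions

No tuning of Exp3 or Tsallis-INF can attain Theorem 2 at all noise levels. The next statement is a noiseless form of the standard bandit lower bound (Auer et al., 2002). Related $\Omega(\sqrt T)$ bounds appear in Maiti et al. (2025) and Ito et al. (2026).

**Proposition 2.** Let $m,n\ge4$ and $\sigma=0$. A learner that uses only its own actions and rewards has worst-case Nash regret at least $\sqrt{mT}/40$.

## 5 Conclusion and Discussion

The minimax Nash regret of a square game is the sum of two costs. One is the regret of an ordinary $m$-armed bandit with the same noise. The other is the cost of discovering the matrix against an informed opponent, and it does not depend on the noise.

The results have limitations. The algorithms take $T$ and $\sigma$ as inputs, and the guarantees hold in expectation. The constants are not optimised, and the one in Theorem 3 is extremely small. We report no experiments. The improvement comes from different algorithms, so it does not settle Lin's question about COEBL with mutation rate below 8.

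Two natural questions remain: adapting to an unknown noise level, and finding the exact rate when the opponent has many more actions than the learner.

## A Appendix

### A.1 Summary of Regret Bounds

The table concerns $m\times m$ games with $T\ge2m^2$.

| Method | Noise | Nash regret |
|---|---|---|
| UCB (O'Donoghue et al., 2021), COEBL (Lin, 2025) | 1-sub-Gaussian | $O(m\sqrt{T\log T})$ |
| UCB with scaled widths | $\sigma^2$-sub-Gaussian | $O(\sigma m\sqrt{T\log T}+m^2)$ |
| INF, Tsallis-INF | bounded | $O(\sqrt{mT})$ |
| OPB (Zhang, 2026a) | bounded | $C(A)\log^2(eT)$, not uniform in $A$ |
| **Theorem 2** | variance at most $\sigma^2$ | $\Theta(\sigma\sqrt{mT}+\min\{m^{3/2}\sqrt\Lambda,\ m^2\})$ |

### A.2 Pseudo-code for Exponentially Long Horizons

In this algorithm and its analysis, put
$$
\bar\sigma=\max\{\sigma,T^{-1/2}\},\quad B(p)=4\bar\sigma\sqrt{Tp},\quad \lambda=\frac1{\log T},\quad \epsilon_0=2T^{-0.55},\quad N=\lceil T^{0.3}\rceil .
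$$
Each entry has an upper estimate $U_{ij}$, initially 1, which is updated twice.

- After the 11th visit, it becomes $\min\{U_{ij},(y+T^{-0.4})_+\}$, where $y$ is the median of the 11 observations.
- After visit $11N$, it becomes $\min\{U_{ij},(y'+T^{-0.55})_+\}$, where $y'$ is the median of 11 consecutive block means of length $N$. The entry is then *settled*.

Let $U^t$ be the matrix of upper estimates before round $t$. On $\Delta_m\times[-1,1]$, define
$$
\Phi_t(x,v)=D_B(x,\mathbf 1/m)+\lambda\sum_{j=1}^m\log\frac{2}{\langle U^t_j,x\rangle-v},
$$
with $\Phi_t=+\infty$ if some denominator is nonpositive.

**Algorithm 2.** For $t=1,\dots,T$:

1. Let $z_t=(x_t,v_t)$ minimise $F_t(z)=\Phi_t(z)-\sum_{s<t}\langle G_s,z\rangle$. Play $i_t\sim x_t$ and observe $j_t$ and $r_t$.
2. Set $g_t=(U^t_{j_t},-1)$, $s_t=\langle g_t,z_t\rangle$ and $w_t=\mathbb 1\{s_t\le\epsilon_0\}$.
3. If $w_t=1$ and $(i,j_t)$ was settled before round $t$, set
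$$
c_{t,i}=\frac{\mathbb 1\{i_t=i\}}{x_{t,i}}\min\Big\{r_t-U^t_{ij_t},\frac{B(x_{t,i})}4\Big\}+\frac{2\bar\sigma^2}{B(x_{t,i})}.
$$
Otherwise set $c_{t,i}=0$.
4. Set $G_t=w_tg_t+(c_t,1)$.

### A.3 Technical Lemmas

**Lemma 2.** Assume (V). Let $Y_1,Y_2,\dots$ be the noise values at successive visits to a fixed entry, with $Y_a=0$ if visit $a$ never occurs. Let $Y$ be the median of the first $2k-1$ consecutive block means of length $q$. Then, for $u>0$,
$$
\Pr(|Y|>u)\le\binom{2k-1}{k}\Big(\frac{\sigma^2}{qu^2}\Big)^k .
$$

*Proof.* The visit times are stopping times for the filtration generated by $(\mathcal F_t,i_t)$. Hence $(Y_a)$ is a martingale difference sequence with conditional variances at most $\sigma^2$. Given the earlier blocks, a block mean exceeds $u$ in absolute value with probability at most $\sigma^2/(qu^2)$, by Chebyshev's inequality. If $|Y|>u$, this happens for at least $k$ blocks. A union bound over sets of $k$ blocks finishes the proof. ∎

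**Lemma 3.** Suppose that $B$ is nondecreasing and $B(s)/s^2$ is nonincreasing. Define
$$
\operatorname{st}_B(c,p)=\sup_{p'>0}\{c(p'-p)-d_B(p',p)\}.
$$

1. If $pc\le B(p)/2$, then $\operatorname{st}_B(c,p)\le(pc)^2/B(p)$.
2. Let $I$ be Bernoulli with mean $p>0$. Given $I=1$, let $\xi$ have mean $\mu$ and second moment at most $\nu B(p)$. Let $0\le b\le B(p)/(8p)$ and $c=(I/p)\min\{\xi,B(p)/4\}+b$. Then
$$
\mu+b-\nu\le\mathbb Ec\le\mu+b,\qquad \mathbb E\operatorname{st}_B(c,p)\le p\,(2\nu+b/4).
$$
3. For every $x\in\Delta_m$,
$$
D_B(x,\mathbf 1/m)\le m\int_0^{1/m}\frac{B(s)}s\,ds+\int_{1/m}^\infty\frac{B(s)}{s^2}\,ds .
$$

*Proof.* (1) Put $\rho=p'/p$ and $a=pc/B(p)\le1/2$. If $p'\le p$, then $d_B(p',p)\ge B(p)(\rho-1)^2/2$, so the expression in the supremum is at most $B(p)a^2/2$. If $p'>p$, then $d_B(p',p)\ge B(p)(\rho-1-\log\rho)$. The expression is then at most $B(p)(-a-\log(1-a))\le B(p)a^2$.

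(2) The bounds on the mean follow from $\xi-\xi^2/B(p)\le\min\{\xi,B(p)/4\}\le\xi$. Since $pc\le3B(p)/8$, part (1) applies and gives
$$
\operatorname{st}_B(c,p)\le\frac{2I\xi^2+2(pb)^2}{B(p)}\le\frac{2I\xi^2}{B(p)}+\frac{pb}4 .
$$
Now take expectations.

(3) If $x_i\le1/m$, then $d_B(x_i,1/m)\le\int_0^{1/m}B(s)s^{-1}ds$. Otherwise $d_B(x_i,1/m)\le x_i\int_{1/m}^\infty B(s)s^{-2}ds$. Sum over $i$. ∎

**Lemma 4.** Let $X$ be the sum of $k$ independent uniform signs. Let $\pi$ be the law of these signs conditioned on $X\le0$.

1. If $|u|+\sqrt{2k}\le k$, then $\Pr(X\ge u)\ge\exp(-10-4u^2/k)$.
2. $\mathbb E\exp(X^2/(4k))\le\sqrt2$.
3. Under $\pi$, each coordinate has mean at most $\sqrt{2/k}$ in absolute value. If $b$ divides $k$, any set of at most $b$ coordinates is within total variation distance $\sqrt{b/k}$ of uniform.

*Proof.* (1) Give the signs mean $a=(|u|+\sqrt{2k})/k$ instead of zero. Under this law, $\{X\ge u\}$ has probability at least $1/2$, by Chebyshev's inequality. The relative entropy from the uniform law is at most $ka^2$. Data processing gives
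$$
\tfrac12\log\frac1{\Pr(X\ge u)}\le ka^2+\log2 .
$$
Finally, $2ka^2\le4u^2/k+8$.

(2) For an independent standard Gaussian $Z$, the expectation equals $\mathbb Ee^{ZX/\sqrt{2k}}\le\mathbb Ee^{Z^2/4}=\sqrt2$.

(3) The conditioning event has probability at least $1/2$. Hence $\mathbb E_\pi X^2\le2k$, and symmetry gives the first claim. Also, $\pi$ has relative entropy at most $\log2$ from uniform. Relative entropy from a product measure is superadditive over disjoint blocks. By symmetry, a block of $b$ coordinates therefore has relative entropy at most $(b/k)\log2$. Apply Pinsker's inequality. ∎

### A.4 Omitted Proofs

#### Proof of Lemma 1

The claim is immediate if $\sigma=0$. Otherwise let $Y^{(q)}$ be the median in Lemma 2 with five blocks of length $q$. Then
$$
\mathbb E(Y^{(q)})^4\le\frac{\sigma^4}{q^2}\int_0^\infty\min\{1,10y^{-3/2}\}\,dy=3\cdot10^{2/3}\frac{\sigma^4}{q^2}\le\frac{14\sigma^4}{q^2}.
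$$
Projection onto $[0,1]$ cannot increase the error. So $|\varepsilon^t_{ij}|\le|Y^{(q)}|$ whenever $\lfloor n^t_{ij}/5\rfloor=q\ge1$. Each value of $q$ occurs at no more than five visits. The expected sum is therefore at most $70\sigma^4\sum_{q\ge1}q^{-2}\le121\sigma^4$. ∎

#### Proof of Theorem 1

Let $x^*$ be a maximin strategy, and put $V=V_A^*$ and $z^*=(x^*,V)$. Write
$$
e_t=A_{j_t}-\bar A^t_{j_t},\qquad \rho_t=V-\langle A_{j_t},x_t\rangle,\qquad \delta_t=\langle A_{j_t},x^*\rangle-V\in[0,1].
$$
Then $\mathcal R_T=\mathbb E\sum_t\rho_t$. Since $|s_t|\le1$ and $\beta\ge8$, we have $w_t\in[1/2,3/2]$.

**Step 1: a pathwise inequality.** Let $\mathcal D_t(z',z)=D_B(x',x)+\frac12\|z'-z\|_{M_t}^2$. First-order optimality of $z_{t+1}$ gives
$$
\langle G_t,z^*-z_{t+1}\rangle\le\mathcal D_t(z^*,z_t)-\mathcal D_t(z^*,z_{t+1})-\mathcal D_t(z_{t+1},z_t).
$$
Put $S_t=\sum_i\operatorname{st}_B(c_{t,i},x_{t,i})$. Treating the three parts of $G_t$ separately,
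$$
\langle G_t,z_{t+1}-z_t\rangle-\mathcal D_t(z_{t+1},z_t)\le(v_{t+1}-v_t)+\tfrac98\|g_t\|^2_{M_t^{-1}}+S_t .
$$
Moreover, $\mathcal D_t(z^*,z_t)-\mathcal D_{t-1}(z^*,z_t)=\langle g_t,z^*-z_t\rangle^2/(2\beta)$. Define
$$
X_t=\langle G_t,z^*-z_t\rangle-\frac{\langle g_t,z^*-z_t\rangle^2}{2\beta}-S_t .
$$
Summing over $t$ and using $\|z^*-z_1\|_2^2\le2$ gives
$$
\sum_tX_t\le D_B(x^*,x_1)+\beta m+1+\tfrac98\sum_t\|g_t\|^2_{M_t^{-1}} .
$$
We have $1/(m\tau)\le e^{\Lambda-1}$. Hence Lemma 3(3) yields
$$
D_B(x^*,x_1)\le32\sigma\sqrt{mT}+\beta m\Big(3+\log\frac1{m\tau}\Big)\le32\sigma\sqrt{mT}+3\beta m\Lambda .
$$
Next,
$$
\frac1\beta\|g_t\|^2_{M_t^{-1}}=1-\frac{\det M_{t-1}}{\det M_t}\le\log\frac{\det M_t}{\det M_{t-1}} .
$$
We have $\|g_t\|_2^2\le m+1$ and $\beta^2m\ge mn/\Lambda$. Bounding the determinant by means of the trace gives
$$
\sum_t\|g_t\|^2_{M_t^{-1}}\le\beta(m+1)\log\Big(1+\frac{T}{\beta^2m}\Big)\le2\beta m\log(1+\Lambda e^{\Lambda-1})\le4\beta m\Lambda .
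$$
Consequently,
$$
\sum_tX_t\le32\sigma\sqrt{mT}+9\beta m\Lambda. \tag{1}
$$

**Step 2: the correction vector.** Put
$$
f_{t,i}=(e_{t,i}^2-u_{t,i})_+,\qquad \phi_{t,i}=\omega_{t,i}+f_{t,i}/\beta .
$$
Since $|e_{t,i}|\le1$, we can have $f_{t,i}>0$ only if $n^t_{ij_t}\ge5$ and $x_{t,i}>\tau$. In that case $u_{t,i}=\tau/x_{t,i}$ and $B_0(x_{t,i})=\beta$. Together with $B_0\le\min\{B,\beta\}$, this gives
$$
\frac{\sigma^2+e_{t,i}^2}{B(x_{t,i})}\le\phi_{t,i},\qquad \frac{e_{t,i}^2}{\beta}\le\phi_{t,i}. \tag{2}
$$
For $p\le1$ we have $B(p)\ge B_0(p)\ge8\sqrt p$. Hence $4x_{t,i}\omega_{t,i}\le B(x_{t,i})/8$. We may thus apply Lemma 3(2) conditionally on $\mathcal F_t$, with $\mu=w_te_{t,i}$, $\nu=\frac94\phi_{t,i}$ and $b=4\omega_{t,i}$. It gives
$$
-\tfrac94\phi_{t,i}\le\mathbb E_tc_{t,i}-w_te_{t,i}-4\omega_{t,i}\le0,\qquad \mathbb E_tS_t\le\tfrac{11}2\langle\phi_t,x_t\rangle. \tag{3}
$$

**Step 3: cancelling the quadratic term.** Note that $\langle A_{j_t},x_t\rangle-v_t=s_t+\langle e_t,x_t\rangle$ and $1-w_t=3s_t/\beta$. By (3),
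$$
\begin{aligned}
\mathbb E_t\langle G_t,z^*-z_t\rangle\ge{}&\rho_t+w_t\delta_t+\frac3\beta s_t\big(s_t+\langle e_t,x_t\rangle\big)\\
&+4\langle\omega_t,x^*-x_t\rangle-\tfrac94\langle\phi_t,x^*\rangle .
\end{aligned}
$$
Jensen's inequality and (2) give $\langle e_t,x\rangle^2\le\beta\langle\phi_t,x\rangle$ for every $x\in\Delta_m$. Therefore
$$
\frac3\beta s_t\big(s_t+\langle e_t,x_t\rangle\big)\ge\frac{3s_t^2}{2\beta}-\tfrac32\langle\phi_t,x_t\rangle .
$$
Also $\langle g_t,z^*-z_t\rangle=\delta_t-s_t-\langle e_t,x^*\rangle$, so
$$
\frac{\langle g_t,z^*-z_t\rangle^2}{2\beta}\le\frac{3\delta_t}{2\beta}+\frac{3s_t^2}{2\beta}+\tfrac32\langle\phi_t,x^*\rangle .
$$
The terms in $s_t^2$ cancel, and $w_t\delta_t\ge3\delta_t/(2\beta)$. Coordinatewise, $4\omega_t-\frac{15}4\phi_t\ge-4f_t/\beta$ and $\omega_t\le\phi_t$. We obtain
$$
\mathbb E_tX_t\ge\rho_t-11\langle\phi_t,x_t\rangle-\frac4\beta\langle f_t,x^*\rangle. \tag{4}
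$$
Every part of $X_t$ is integrable, except possibly the nonnegative term $4\langle\omega_t,x^*\rangle$. By (1), that term is integrable too.

**Step 4: summing the errors.** For the two parts of $\omega_t$, we have
$$
\sum_i\frac{x_{t,i}\sigma^2}{B(x_{t,i})}\le\frac\sigma8\sqrt{\frac mT},\qquad
\frac{x_{t,i}u_{t,i}}{B_0(x_{t,i})}\le\frac{\tau+x_{t,i}\mathbb 1\{n^t_{ij_t}<5\}}{\beta}.
$$
The second inequality follows by considering $x_{t,i}\le\tau$ and $x_{t,i}>\tau$ separately. Summed over $t$ and $i$, its right side has expectation at most $(m\tau T+5mn)/\beta\le6Q/\beta$.

Since $f_{t,i}\le(\varepsilon^t_{ij_t})^2$, Cauchy–Schwarz and Lemma 1 give
$$
\mathbb E\sum_t\langle f_t,x_t\rangle\le\mathbb E\sum_t(\varepsilon^t_{i_tj_t})^2\le\sqrt{121\sigma^4mnT}\le11Q .
$$
Thus $\mathbb E\sum_t\langle\phi_t,x_t\rangle\le\sigma\sqrt{mT}/8+17Q/\beta$.

The inequality $y-u\le y^2/(4u)$ gives $f_{t,i}\le x_{t,i}(\varepsilon^t_{ij_t})^4/(4\tau)$. By Lemma 1, each fixed row $i$ satisfies
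$$
\mathbb E\sum_tf_{t,i}\le\frac{121n\sigma^4}{4\tau}=\frac{121\sigma^4mnT}{4Q}\le31Q .
$$
The same bound holds for $\mathbb E\sum_t\langle f_t,x^*\rangle$, because $x^*$ is a fixed probability vector.

Combining these bounds with (1) and (4),
$$
\mathcal R_T\le34\sigma\sqrt{mT}+9\beta m\Lambda+\frac{311Q}\beta\le34\sigma\sqrt{mT}+72m\Lambda+111\sqrt{mQ\Lambda}.
$$
Finally, $\Lambda\sqrt{mn/T}=\Lambda e^{(1-\Lambda)/2}\le2/\sqrt e$. Hence $\sqrt{mQ\Lambda}\le m\sqrt{n\Lambda}+1.11\,\sigma\sqrt{mT}$, and the theorem follows. ∎

#### Proof of Proposition 1

Since $\mathcal R_T\le T$, we may assume that $T$ exceeds a large absolute constant. In particular, $\epsilon_0\le\min\{\bar\sigma,\lambda/2\}$ and $T\epsilon_0^2/\lambda\le1$.

**Step 1: valid rounds.** Call a round *valid* if every median computed before it is within its radius, $T^{-0.4}$ or $T^{-0.55}$, of the true entry. Let $T'\le T$ be the last valid round. The event $\{t\le T'\}$ belongs to $\mathcal F_t$. By Lemma 2,
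$$
\Pr(T'<T)\le2m^2\binom{11}6\big((\log T)^3T^{-0.2}\big)^6\le1/T .
$$
So the rounds after $T'$ contribute at most 1 to the regret. In a valid round, $U^t\ge A$ entrywise. The excess is at most $2T^{-0.4}$ after 11 visits, and at most $\epsilon_0$ on settled entries.

**Step 2: the linear regret.** Put $z^*=(x^*,V_A^*-1/T)$, where $x^*$ is a maximin strategy. For the analysis only, replace $\Phi_{T'+1}$ by $\Phi_{T'}$, and define $F_{T'+1}$ and $z_{T'+1}$ accordingly. Let $\mathcal D_t$ be the Bregman divergence of $\Phi_t$.

The functions $\Phi_t$ are nonnegative and nondecreasing in $t$. Optimality of $z_t$ therefore gives
$$
F_{t+1}(z_{t+1})\ge F_t(z_t)+\mathcal D_t(z_{t+1},z_t)-\langle G_t,z_{t+1}\rangle .
$$
Sum this inequality and use $F_{T'+1}(z_{T'+1})\le F_{T'+1}(z^*)$. The result is
$$
\sum_{t\le T'}\langle G_t,z^*-z_t\rangle\le\Phi_{T'}(z^*)+\sum_{t\le T'}\big[\langle G_t,z_{t+1}-z_t\rangle-\mathcal D_t(z_{t+1},z_t)\big]. \tag{5}
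$$
By validity and Lemma 3(3), $\Phi_{T'}(z^*)\le16\bar\sigma\sqrt{mT}+\lambda m\log(2T)$.

Let $d_\lambda$ denote the divergence for the constant function $\lambda$. Keeping only the barrier term of column $j_t$, we have
$$
\mathcal D_t(z_{t+1},z_t)\ge D_B(x_{t+1},x_t)+d_\lambda(\langle g_t,z_{t+1}\rangle,s_t).
$$
Since $w_ts_t\le\epsilon_0\le\lambda/2$, Lemma 3(1) bounds the bracket in (5) by
$$
(v_{t+1}-v_t)+\frac{\epsilon_0^2}\lambda+\sum_i\operatorname{st}_B(c_{t,i},x_{t,i}).
$$
On a settled entry, the residual $r_t-U^t_{ij_t}$ has conditional second moment at most $2\bar\sigma^2$. Lemma 3(2) thus applies to each corrected coordinate, with $\nu=b=2\bar\sigma^2/B(x_{t,i})$. Moreover,
$$
\sum_ix_{t,i}\frac{2\bar\sigma^2}{B(x_{t,i})}\le\frac{\bar\sigma}2\sqrt{\frac mT}.
$$
Hence the right side of (5) has expectation $O(\bar\sigma\sqrt{mT}+m)$.

**Step 3: from linear regret to Nash regret.** Let $a_{t,i}=A_{ij_t}$ if $(i,j_t)$ is settled, and $a_{t,i}=U^t_{ij_t}$ otherwise. In a valid round,
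$$
\mathbb E_t\langle G_t,z^*-z_t\rangle\ge V_A^*-\langle a_t,x_t\rangle-\frac1T-\frac{\bar\sigma}2\sqrt{\frac mT}. \tag{6}
$$
If $w_t=1$, this follows from Lemma 3(2) and $\langle a_t,x^*\rangle\ge V_A^*$. If $w_t=0$, the left side equals $V_A^*-1/T-v_t$, and $\langle a_t,x_t\rangle\ge v_t+s_t-\epsilon_0>v_t$.

Counting visits to unsettled entries gives
$$
\mathbb E\sum_{t\le T'}\langle a_t-A_{j_t},x_t\rangle\le m^2\big(11+22NT^{-0.4}\big)=O(m^2).
$$
Combine this with (5), (6) and $\bar\sigma\sqrt{mT}\le\sigma\sqrt{mT}+\sqrt m$. ∎

#### Proof of Theorem 3

Notation introduced in this proof is local to it. We construct a random matrix and an opponent, neither depending on the learner, and bound the average regret. We may therefore fix the learner's seed. Let $K$ be a large absolute constant that is a power of two. It is chosen in Step 5.

If $n<2K^5$, take identical columns with a 1 in one uniformly random row and zeros elsewhere. That row is found within $t$ rounds with probability at most $t/m$. The regret is at least $\sum_{t=1}^m(1-t/m)\ge m/4$, which suffices.

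Now assume $n\ge2K^5$. We use payoffs in $[-1,1]$. Mapping them affinely onto $[0,1]$ halves the regret.

**Step 1: the construction.** Put
$$
L=\min\big\{\lceil\Lambda/2\rceil,\ \lfloor n/(2K^5)\rfloor\big\}.
$$
Let $k$ be the largest power of two not exceeding $n/(K^3L)$, and set
$$
d=\lfloor m/k\rfloor,\qquad b=k/K^2,\qquad W=kb\lceil d/K^2\rceil,\qquad h=KW/k .
$$
These are integers, with $k\ge2K^2$ and $d\ge K^3L$. They satisfy
$$
\frac{km}{2K^4}\le W\le\frac{2km}{K^4},\qquad \frac{kb}W\le\frac1K,\qquad \frac hb\le\frac{2d}K. \tag{7}
$$
Let $\Gamma_\ell=4^{1-\ell}$ for $\ell\in[L]$, and let $\Gamma_{L+1}=0$. Phase $\ell$ lasts $W/\Gamma_\ell$ rounds. The phases fit within the horizon, since
$$
W4^L\le\frac{2km}{K^4}\cdot\frac{4eT}{mn}\le T .
$$

Fix $k$ disjoint groups of $d$ rows. A row is *active* in phase $\ell$ if it lies in a group and was not a key in an earlier phase. Define a law $P_0$ phase by phase, independently for each group $g$:

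- Choose the key $\theta_{\ell g}$ uniformly among the active rows of the group. There are at least $d/2$ of them.
- Give each active row $i$ an independent vector $S^\ell_i\in\{-1,1\}^k$. It is uniform for the key, and has the law $\pi$ of Lemma 4 for the other rows.

For $x\in\Delta_m$, let $y^\ell_g(x)$ be the mass of $x$ on the active rows of group $g$, minus $\Gamma_\ell/k$. Let $H$ be a $k\times k$ Hadamard matrix. For each phase $\ell$ and each $j\in[k]$, create three columns:

- One *search column*, with entry $\frac12(S^\ell_{ij}-k^{-1/2})$ in each active row $i$, and zero elsewhere.
- Two *penalty columns*, whose payoffs against $x$ are $\pm\frac12(Hy^\ell(x))_j$. These functions are affine in $x$, so they define columns. The entries lie in $[-1,1]$ because $\|y^\ell(x)\|_1\le2$.

This uses $3kL<n$ columns. All remaining columns are zero.

Put $\zeta=1/216$. In phase $\ell$, if $\|y^\ell(x_t)\|_2>\zeta\Gamma_\ell/\sqrt k$, the opponent plays the penalty column of that phase that is worst for $x_t$. Otherwise it plays a uniformly random search column of that phase, and we call the round a *search round*. After phase $L$, it plays a zero column.

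**Step 2: making the value nonnegative.** Put $\gamma_\ell=\Gamma_\ell-\Gamma_{\ell+1}$. Let $x^\circ\in\Delta_m$ give mass $\gamma_\ell/k$ to each key $\theta_{\ell g}$. Then $y^\ell(x^\circ)=0$ for every $\ell$, so $x^\circ$ earns zero on all penalty columns.

Let $\mathcal G$ be the event that $x^\circ$ earns at least zero on all search columns. Equivalently, for all $\ell$ and $j$,
$$
\sum_gS^\ell_{\theta_{\ell g},j}\ \ge\ u_{\ell j}:=\frac1{\gamma_\ell}\Big(\Gamma_\ell\sqrt k-\sum_{\ell'>\ell}\gamma_{\ell'}\sum_gS^\ell_{\theta_{\ell'g},j}\Big). \tag{8}
$$
We have $\Gamma_\ell/\gamma_\ell\le4/3$ and $\sum_{\ell'>\ell}\gamma_{\ell'}/\gamma_\ell\le1/3$. Thus $|u_{\ell j}|\le\frac43\sqrt k+k/3$, which meets the condition of Lemma 4(1) when $k\ge18$.

For $\ell'>\ell$, the sum over $g$ on the right of (8) has independent terms given the keys. By Lemma 4(3), its second moment is at most $k+k^2(2/k)=3k$. The triangle inequality in $L^2$ gives
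$$
\mathbb E_0u_{\ell j}^2\le\Big(\frac43+\frac{\sqrt3}3\Big)^2k\le4k .
$$
Condition on all keys and, in each phase, on the sign vectors of the rows that are not keys of that phase. The $kL$ left sides of (8) are then independent sums of uniform signs, and the right sides are fixed. Lemma 4(1) and Jensen's inequality give $P_0(\mathcal G)\ge e^{-26kL}$.

We draw the game from $P=P_0(\cdot\mid\mathcal G)$, so its value is nonnegative. Extend both laws to include the play, and write $\mathbb E$ for expectation under $P$. For any function $X$ of the game and the play, Jensen's inequality gives
$$
\mathbb EX\le\log\mathbb Ee^X\le26kL+\log\mathbb E_0e^X. \tag{9}
$$
Let $\mu_{\ell g}=k^{-1}\sum_jS^\ell_{\theta_{\ell g},j}$. These variables are independent under $P_0$. Apply (9) to $X=\frac k4\sum_{\ell,g}\mu_{\ell g}^2$ and use Lemma 4(2). This yields
$$
\mathbb E\sum_{\ell,g}\mu_{\ell g}^2\le108L. \tag{10}
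$$

**Step 3: few keys are found.** A *query* to group $g$ is a search round in which the learner plays an active row $i$ of that group. Its answer is $(J,S^\ell_{iJ})$, for a fresh uniform $J\in[k]$. Let $F_{\ell g}$ be the event that the key receives at least $b$ of the first $h$ queries to group $g$ in phase $\ell$. If there are fewer than $h$ queries, all of them count.

First work under $P_0$, and consider any procedure that queries only one group. For each row, draw in advance the answers to its successive queries. The event $F_{\ell g}$ depends on the key's answers only through the first $b$ of them. By Lemma 4(3), giving the key's sign vector the law $\pi$ changes the probability of $F_{\ell g}$ by at most $\sqrt{b/k}=1/K$.

After this change, the queries are independent of the key's position. At most $h/b$ rows receive $b$ of the first $h$ queries. By (7), every single-group procedure therefore satisfies
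$$
P_0(F_{\ell g})\le\frac1K+\frac{h/b}{d/2}\le\frac5K=:\delta. \tag{11}
$$

Now consider the actual play under $P_0$, and condition on the keys, signs and history of all earlier phases. The hidden data of the $k$ groups in phase $\ell$ are independent. The penalty columns and the set of active rows are now fixed, so the hidden data affect the history only through answers to queries. The likelihood of a history thus factorises over the groups. Given the history, the groups remain independent, and the posterior of each depends only on its own queries and answers.

Let $p_g$ be the largest conditional probability of $F_{\ell g}$ that a single-group procedure can attain by continuing from the current queries and answers of group $g$. Initially $p_g\le\delta$, by (11). A query to group $g$ changes only $p_g$. It cannot increase $p_g$ in conditional expectation, since making that query and then continuing optimally is one possible continuation. Hence $\prod_g(1+p_g/\delta)$ is a supermartingale that starts at no more than $2^k$.

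At the end of the phase, the events $F_{\ell g}$ are conditionally independent given the history, with probabilities at most $p_g$. So $\prod_g(1+\mathbb 1_{F_{\ell g}}/\delta)$ has expectation at most $2^k$, given the earlier phases. Iterating over the phases,
$$
\mathbb E_0\,\delta^{-\sum_{\ell,g}\mathbb 1_{F_{\ell g}}}\le2^{kL}.
$$
By (9), it follows that
$$
\sum_{\ell,g}P(F_{\ell g})\le\frac{27kL}{\log(K/5)}. \tag{12}
$$

**Step 4: the keys receive little mass.** Define
$$
Z_{\ell g}=\frac kW\sum_{t}\min\Big\{x_{t,\theta_{\ell g}},\frac{\Gamma_\ell}k\Big\}\in[0,1],
$$
where the sum is over the search rounds of phase $\ell$. Let $N_{\ell g}$ be the number of queries to group $g$ in that phase.

Given the game and the past, $x_{t,\theta_{\ell g}}$ is the probability of playing the key. The search rounds that begin with fewer than $b$ queries to the key therefore contribute at most $kb/W$ to $\mathbb EZ_{\ell g}$. Other search rounds can occur only if $F_{\ell g}$ holds or $N_{\ell g}>h$. Hence
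$$
\mathbb EZ_{\ell g}\le\frac{kb}W+P(F_{\ell g})+\frac{\mathbb EN_{\ell g}}h .
$$
In a search round, $|\sum_gy^\ell_g(x_t)|\le\zeta\Gamma_\ell$. So the total active mass lies between $(1-\zeta)\Gamma_\ell$ and $(1+\zeta)\Gamma_\ell$, and $\sum_g\mathbb EN_{\ell g}\le2W$. With (7) and (12), this gives
$$
\mathbb E\sum_{\ell,g}Z_{\ell g}\le\kappa kL,\qquad \kappa=\frac3K+\frac{27}{\log(K/5)}. \tag{13}
$$

**Step 5: the regret.** By the *loss* in a round, we mean minus the expected payoff given the game and the past. Since $\|Hy\|_\infty\ge\|y\|_2$, the loss in a penalty round is at least $\zeta\Gamma_\ell/(2\sqrt k)$.

In a search round, every active row other than a key has a nonpositive sign sum. The loss is therefore at least
$$
\frac{(1-\zeta)\Gamma_\ell}{2\sqrt k}-\frac12\sum_gx_{t,\theta_{\ell g}}|\mu_{\ell g}| .
$$
We have $x_{t,\theta_{\ell g}}\le\min\{x_{t,\theta_{\ell g}},\Gamma_\ell/k\}+|y^\ell_g(x_t)|$. Write $\mu_\ell=(\mu_{\ell g})_{g\in[k]}$. By Cauchy–Schwarz, the loss is at least
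$$
\frac{\Gamma_\ell}{2\sqrt k}\big(1-\zeta-\zeta\|\mu_\ell\|_2\big)-\frac12\sum_g\min\Big\{x_{t,\theta_{\ell g}},\frac{\Gamma_\ell}k\Big\}|\mu_{\ell g}| .
$$
The inequality $a\le\frac14+a^2$ gives $1-\zeta-\zeta\|\mu_\ell\|_2\ge\zeta-\zeta^2\|\mu_\ell\|_2^2$.

The value of the game is nonnegative, so the average regret is at least the expected total loss. Summing over both kinds of round, this is at least
$$
\frac W{2\sqrt k}\,\mathbb E\Big[\zeta L-\zeta^2\sum_{\ell,g}\mu_{\ell g}^2-\frac1{\sqrt k}\sum_{\ell,g}Z_{\ell g}|\mu_{\ell g}|\Big]
\ \ge\ \frac{WL}{2\sqrt k}\Big(\frac\zeta2-\sqrt{108\kappa}\Big).
$$
Here we used (10), (13), $Z_{\ell g}^2\le Z_{\ell g}$ and Cauchy–Schwarz.

Choose $K$ so that $\sqrt{108\kappa}\le\zeta/4$. By (7), the average regret is then at least $\zeta mL\sqrt k/(16K^4)$. Finally,
$$
L\sqrt k\ge\sqrt{\frac{nL}{2K^3}},\qquad L\ge\frac{\min\{\Lambda,n\}}{4K^5}.
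$$
Some realisation of the game has at least the average regret, which proves the theorem. ∎

#### Proof of Theorem 2

*Upper bounds.* If $\Lambda\le n$, then $m\Lambda\le m\sqrt{n\Lambda}$, and Theorem 1 gives the claim. It remains to treat $n=m<\Lambda$.

If $\sigma\sqrt{mT}\ge m\Lambda$, Theorem 1 gives $O(\sigma\sqrt{mT})$. Otherwise $m<\Lambda\le\log T$ and $\sigma^2<m\Lambda^2/T\le(\log T)^3/T$. Proposition 1 then gives $O(\sigma\sqrt{mT}+m^2)$.

*Lower bounds.* Theorem 15.2 of Lattimore and Szepesvári (2020) states the following. For $m\ge2$, $T\ge m-1$ and any policy, some $m$-armed bandit with unit-variance Gaussian rewards and means in $[0,1]$ causes regret at least $\sqrt{(m-1)T}/27$. Scale the rewards by $\sigma$, and let every column of $A$ equal the scaled mean vector. This gives Nash regret $\Omega(\sigma\sqrt{mT})$.

The bound of Theorem 3 also holds under independent Gaussian noise. Indeed, a learner in the noiseless game can generate that noise from its own seed, and the opponent in the proof uses only the game and $x_t$. The larger of the two lower bounds is at least half their sum. ∎

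#### Proof of Proposition 2

Form $p=\lfloor m/2\rfloor\ge2$ pairs of rows, and let any leftover row be zero. On columns 1 and 2, every pair is the $2\times2$ identity matrix. On columns 3 and 4, one special pair is the identity matrix and all other rows are zero. Further columns copy column 1. Mixing evenly over the special pair shows that $V_A^*\ge1/2$.

Let $\epsilon=\sqrt{p/(8T)}$. In each round, independently, the opponent plays columns 1 and 2 with probability $(1-\epsilon)/2$ each. It plays columns 3 and 4 with probability $\epsilon/2$ each. The learner thus sees Bernoulli rewards, with mean $1/2$ on the special pair and mean $(1-\epsilon)/2$ on the other pairs.

Consider the reference game with no special pair. There, some pair is played at most $T/p$ times in expectation. Make that pair special. The relative entropy of the learner's observations in the reference game, with respect to those in the new game, is at most $\epsilon^2T/p=1/8$.

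By Pinsker's inequality, the special pair is played at most $T/p+T/4\le3T/4$ times in expectation. The regret is therefore at least $\epsilon T/8\ge\sqrt{mT}/40$. ∎
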